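# Settling the Best-Case Runtime of the Compact Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The compact genetic algorithm (cGA) keeps one frequency for each of $n$ bits and moves these frequencies by $1/K$ towards the better of two samples. It is known to need $\Omega(K\sqrt n+n\log n)$ evaluations on OneMax and on jump functions, but the usual argument for extending such a bound to all functions fails. In this paper, we prove the bound for every function with a unique optimum. It holds with probability $1-o(1)$, for all $K\le e^{n/10}$, and even for an arbitrary randomised rule for choosing between the two samples. It is tight on OneMax for polynomially bounded $K\ge C\sqrt n\log n$. The proof treats the bits as agents that share a reward, and applies the multi-agent advantage and variance decompositions of Kuba et al. to show that selection cannot protect all of them from genetic drift.

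## 1 Introduction

Estimation-of-distribution algorithms optimise a function by sampling from a probabilistic model and moving the model towards the better samples. The cGA [7] is one of the simplest and most studied of them. Its performance is limited by *genetic drift*: a frequency moves even when its own bit had no effect on the outcome of the comparison.

For mutation-based algorithms, the best case is well understood. OneMax is the easiest function with a unique optimum for the (1+1) evolutionary algorithm [3], and every unary unbiased algorithm needs $\Omega(n\log n)$ evaluations on every such function [11]. The cGA combines information from many samples, so these results do not cover it. Sudholt and Witt [14] proved that it needs $\Omega(K\sqrt n+n\log n)$ evaluations on OneMax. Doerr [2] extended the bound to jump functions and showed that the standard domination argument cannot extend it to all functions with a unique optimum. To our knowledge, the general case has remained open.

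The difficult term is $n\log n$. It arises when many frequencies drift to the wrong border, from which recovery is slow. On OneMax, selection favours a bit only weakly, whether or not that bit is in danger. A general function could use some frequencies as a memory, record which bits are drifting, and concentrate selection on them. A general lower bound has to exclude all such feedback.

Our starting point comes from multi-agent reinforcement learning. Kuba et al. [10] write the advantage of a joint action as a sum of sequential advantages of single agents, and show that their variances add up to the variance of the joint advantage. For the cGA, this gives all $n$ bits one shared budget. We use it to limit both the selection that the bits receive and the information that they exchange. Our contributions are as follows.

1. We show that, over a block of iterations, the net movements of the frequencies are nearly independent under every selection rule.
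2. We prove that, for $K=o(\sqrt n\log n)$, every selection rule lets $n^{1-o(1)}$ frequencies reach the wrong border.
3. We deduce the bound $\Omega(K\sqrt n+n\log n)$ for every function with a unique optimum. For $K=o(\sqrt n\log n)$, the bound is $(1-o(1))\,n\ln n$.

## 2 Preliminaries & Background

Section 2.1 defines the algorithm, Section 2.2 gives its multi-agent form, and Section 2.3 reviews the known bounds. Throughout, $C$ denotes absolute constants and $n$ is large. All $o(1)$ terms are uniform in $K$, the selection rule and the target.

### 2.1 The Compact Genetic Algorithm

The cGA starts from $p_0=(\frac12,\dots,\frac12)$. In iteration $t=0,1,\dots$, it samples $x,y\in\{0,1\}^n$ with independent bits of means $p_{t,j}$. It declares one sample the winner $w$ and the other the loser $l$, and sets
$$p_{t+1}=p_t+(w-l)/K,$$
with each coordinate clipped to $[\frac1n,1-\frac1n]$.

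A *selection rule* is any function $\sigma(x,y)\in[0,1]$ giving the probability that $x$ wins. Comparing fitness values is a special case. The *runtime* $\mathcal T$ is the number of samples drawn until a fixed target string appears. Since the rule is arbitrary, we may take the target to be $1^n$.

### 2.2 The cGA as a Multi-Agent Policy Gradient

The cGA is known to be a natural gradient method [13]. We regard bit $j$ as an agent with action $\omega_j=(w_j,l_j)\in\{0,1\}^2$ and step $d_j=w_j-l_j$. Let $\mu_q=\mathrm{Ber}(q)^{\otimes2}$, $\mu_p=\bigotimes_j\mu_{p_j}$ and $v(q)=2q(1-q)$. At state $p$, the joint action $\omega=(w,l)$ has density
$$Q(w,l)=\sigma(w,l)+1-\sigma(l,w)$$
with respect to $\mu_p$. This function plays the part of a joint action value. It satisfies $0\le Q\le2$ and $Q(w,l)+Q(l,w)=2$.

Write $a_+=(1,0)$ and $a_-=(0,1)$, and call a law on $\{0,1\}^2$ *symmetric* if it gives them equal mass. For every product $\nu$ of symmetric laws, swapping $w$ and $l$ shows that
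$$\mathbb E_\nu Q=1,\qquad \mathbb E_\nu[Q\mid\omega_j]=1+\theta_j(\nu)\,d_j,\qquad \theta_j(\nu):=\mathbb E_{\nu_{-j}}Q(\omega_{-j},a_+)-1 .$$
The coefficient $\theta_j(\nu)$ does not depend on $\nu_j$. We abbreviate $\theta_j(\mu_p)$ to $\theta_j(p)$. In the cGA, $d_j$ is nonzero with probability $v(p_j)$ and has mean $v(p_j)\theta_j(p)$.

The *neutral* process has $Q\equiv1$, and its agents are independent. A run of the cGA has density $\prod_tQ(\omega_t)$ with respect to a neutral run. We also write
$$\mathrm{kl}(\theta\|\phi)=\sum_\pm\frac{1\pm\theta}2\ln\frac{1\pm\theta}{1\pm\phi}.$$

### 2.3 Existing Bounds

**General functions.** Droste [4] proved a lower bound of order $K\sqrt n$ for the cGA without borders. We claim no novelty for this term.

**OneMax.** For polynomially bounded $K$, the expected runtime is $\Omega(K\sqrt n+n\log n)$, and it is $O(K\sqrt n)$ once $K\ge C\sqrt n\log n$ [14]. The lower bound shows that many frequencies reach $1/n$ and then uses a coupon collector argument. We keep this outline and replace its first step. For $K=O(\sqrt n/\log^2n)$, there is also a lower bound $\Omega(K^{1/3}n)$ [12].

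**Jump functions.** For $K=\Omega(\log n)$, the bound $\Omega(K\sqrt n+n\log n)$ holds with high probability [2].

## 3 Analysis of Genetic Drift under Arbitrary Selection

We use the customary convention on step sizes, as in [2, 14].

**Assumption 1.** The number $K(\frac12-\frac1n)$ is a positive integer, so all frequencies lie in $\{\frac1n,\frac1n+\frac1K,\dots,1-\frac1n\}$.

### 3.1 The Variance Budget

**Lemma 1.** *Let $F$ be a probability density with respect to a product law $\nu$. Put $F^j=\mathbb E_\nu[F\mid\omega_1,\dots,\omega_j]$ and $A^j=F^j-F^{j-1}$. Then*
$$F-1=\sum_jA^j,\qquad \mathbf{Var}_\nu F=\sum_j\mathbb E_\nu(A^j)^2\ \ge\ \sum_j\mathbf{Var}_\nu\,\mathbb E_\nu[F\mid\omega_j].$$
*If $0<\gamma\le F\le4$, then also $\sum_j\mathbb E_\nu\big[(A^j)^2/F^{j-1}\big]\le8\ln(1/\gamma)$.*

The two identities are Lemmas 1 and 2 of [10], which are forms of the Doob martingale decomposition. The last inequality is the version we need for conditional densities. Taking $F=Q$ gives, for every product $\nu$ of symmetric laws,
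$$\sum_j\nu_j(d_j\ne0)\,\theta_j(\nu)^2\le1.\tag{1}$$

**Lemma 2.** *At most $64T^2/K^2+N$ frequencies leave $[\frac14,\frac34]$ within $T$ iterations, where $N\ge0$ is a random variable with $\mathbb EN\le64nT/K^2$. If $T\le K\sqrt n/16$, the target is sampled in these iterations with probability at most $256T/K^2+2T(3/4)^{n/2}$.*

Both lemmas are proved in Appendix B.1. Lemma 2 handles large $K$, and a comparison with the neutral process will handle small $K$. What remains is the *critical regime*
$$n^{0.49}\le K\le\epsilon^2\sqrt n\ln n,$$
where $\epsilon\le1/16$ is a positive constant. In this regime we set
$$B=\lceil n^{1/200}\rceil,\qquad\eta=\frac{B^{10}}K,\qquad M=\Big\lfloor\frac{K^2}{\epsilon B\ln n}\Big\rfloor,\qquad T=MB.\tag{2}$$
Here we may assume $Q\ge n^{-3}$. Indeed, replacing each decision by a fair coin with probability $n^{-3}$ changes the first $T$ iterations with probability $o(1)$. Lemmas 3, 4, 5 and 7 use these conventions.

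### 3.2 Near Independence over Blocks

Within one iteration, the actions of the agents can be strongly dependent. Most of this dependence disappears if we keep only the *counts*, which record how often each agent used each action.

For a tuple $g=(g_j)$ of functions of single actions, let $\|g\|^2=\sum_j\mathbb E_{\mu_j}g_j^2$.

**Lemma 3.** *Let $\mu=\bigotimes_j\mu_j$. Let $\bar s$ and $r$ be tuples of densities with values in $[n^{-3},2]$, with $\|\bar s-1\|\le1$. Consider $B$ independent joint actions whose densities with respect to $\mu$ lie in $[n^{-4},4]$. Suppose that the tuple of marginal densities of each is within $CB^{-1/2}$ of $\bar s$. Then*
$$\mathrm{KL}\Big(\text{law of the counts}\ \Big\|\ \bigotimes_j\mathrm{Multinomial}(B,r_j\mu_j)\Big)\le2B\sum_j\mathrm{KL}(\bar s_j\mu_j\|r_j\mu_j)+C\sqrt B\ln^3n .$$

The error is of order $\sqrt B$, up to logarithms, because the sequential advantages of different iterations average out.

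We next transfer this to the cGA, whose frequencies change during a block. Fix a state $p$ and numbers $|\phi_j|\le1-n^{-3}$. Let $\Pi$ be the neutral law of $B$ iterations from $p$, and let
$$P=\Pi\cdot\prod_tQ(\omega_t),\qquad R=\Pi\cdot\prod_{t,j}(1+\phi_jd_{t,j}).$$
Thus $P$ is the true law, and the agents are independent under $R$. The *report* $Y_j$ of agent $j$ consists of its counts and its final frequency. For a statistic $Y$, define the truncated loss
$$\mathcal L(Y)=\mathbb E_P\min\Big\{B,\ \ln_+\frac{P_Y(Y)}{R_Y(Y)}\Big\}.$$
Call agent $j$ *extreme* if $p_j^*:=\min(p_j,1-p_j)<\eta$, and put $D(p)=\sum_{j\text{ extreme}}p_j^*$.

**Lemma 4.** *For every set $V$ of agents,*
$$\mathcal L(Y_V)\le CB\sum_{j\in V}v(p_j)\,\mathrm{kl}(\theta_j(p)\|\phi_j)+C\sqrt B\ln^3n+CB^3\eta D(p).$$

**Lemma 5.** *We have $\frac1M\sum_{k<M}\mathbb E\,D(p_{kB})\le Cn^{0.33}$.*

Lemmas 3–5 are proved in Appendices B.2–B.4. Since $B^3\eta\le Cn^{-0.425}$, the last term in Lemma 4 is negligible on average.

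### 3.3 Drift Cannot Be Prevented

We will replace a few trajectories by artificial ones that head for the wrong border. Given a horizon $T\ge200K^{3/2}$, let $\alpha=60K/T$. A *decoy* is a single frequency $z_t$, with $z_0=\frac12$, whose action has density
$$1-\alpha d/\sqrt{v(z_t)}$$
with respect to $\mu_{z_t}$. It *stops* at the first time $\tau$ with $z_\tau=1/n$ or $z_\tau\ge3/4$, and moves neutrally afterwards.

**Lemma 6.** *Each step of a decoy has divergence at most $\alpha^2$ from a neutral step, and $\mathbb E\sum_{t<\tau}z_t^{-1/4}\le T/12$. In particular, $\Pr(\tau>T)\le1/12$. Moreover,*
$$\Pr(\tau\le T,\ z_\tau\ge\tfrac34)\le\min\{2/3,\ 16T/K^2\}.$$

The next lemma says that the coefficients $\theta_j$ can still be estimated after a random fraction of the frequencies has been replaced.

**Lemma 7.** *Fix a state $p$ and a set $\mathcal C$ of agents with $p_j\in[\frac14,\frac34]$. Let $\zeta$ be a random symmetric law with finitely many values and mean $\bar\zeta$. Put $\Lambda=\mathbb E\ln(e/\min_a\zeta(a))$, and let $\delta\le\min\{1/100,1/\Lambda\}$. Mask each agent of $\mathcal C$ independently with probability $\delta$, and set*
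$$\nu_j=\begin{cases}\text{an independent copy of }\zeta&\text{if }j\text{ is masked},\\(\mu_{p_j}-\delta\bar\zeta)/(1-\delta)&\text{if }j\in\mathcal C\text{ is unmasked},\\ \mu_{p_j}&\text{if }j\notin\mathcal C.\end{cases}$$
*Then*
$$\mathbb E\sum_{j\text{ unmasked}}v(p_j)\,\mathrm{kl}(\theta_j(p)\|\theta_j(\nu))\le C\delta\Lambda,\qquad\mathbb E\sum_{j\text{ masked}}\theta_j(\nu)^2\le C\delta .$$

The proofs are in Appendices B.5 and B.6. We can now state the main result on drift.

**Theorem 1.** *For every $\beta\in(0,1/500]$ there is $\epsilon\in(0,1/16]$ with the following property. For each $K\le\epsilon^2\sqrt n\ln n$ there is a time $T$ such that, for every selection rule and with probability $1-o(1)$:*

- *the target is not sampled in the first $T$ iterations, and*
- *at least $n^{1-2\beta}$ frequencies visit $1/n$ by time $T$.*

*Proof sketch* (the full proof is in Appendix C.1). Mark each agent with probability $\delta=n^{-\beta}$, and show an observer the block reports with the marked agents replaced by decoys. If true frequencies rarely reached $1/n$, the observer could identify most marked agents and would gain about $\beta\delta n\ln n$ nats of information on the marks. However, Lemmas 4 and 7 let the observer forecast the reports almost as well as someone who knows the marks. The information gained is therefore at most $C\epsilon\delta n\ln n$, which is a contradiction for small $\epsilon$. ∎

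### 3.4 The Runtime Lower Bound

**Theorem 2.** *The following hold for every selection rule and every target.*

*(a) There is an absolute constant $c>0$ such that, for all $K\le e^{n/10}$, with probability $1-o(1)$,*
$$\mathcal T\ge c\,(K\sqrt n+n\ln n).$$

*(b) For every $\beta\in(0,1/500]$ there is $c_\beta>0$ such that, for all $K\le c_\beta\sqrt n\ln n$, with probability $1-o(1)$,*
$$\mathcal T\ge(1-3\beta)\,n\ln n .$$

The proof is in Appendix C.2. Some upper limit on $K$ is necessary, because uniform sampling finds the target after about $2^n$ samples.

## 4 Consequences

**The best case.** Combine Theorem 2 with the upper bound of [14]. The smallest expected runtime, over all $K\le e^{n/10}$ and all functions with a unique optimum, is $\Theta(n\log n)$. For each polynomially bounded $K\ge C\sqrt n\log n$, OneMax is the easiest such function up to a constant factor. We do not claim that it is the easiest for smaller $K$.

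**Noise and reward design.** Selection rules may be random and need not be transitive. The bound therefore covers independent evaluation noise, and fitness functions redrawn from a fixed distribution in each iteration. In multi-agent terms, no shared reward brings $n$ agents using this update to a prescribed joint action in $o(n\log n)$ samples.

## 5 Conclusion

We proved that the lower bound $\Omega(K\sqrt n+n\log n)$ for the cGA holds on every function with a unique optimum. The result is asymptotic, and we have not optimised its constants. It remains to be seen whether the same method applies to algorithms with more than two samples per iteration, such as the univariate marginal distribution algorithm.

## A Preliminary Remarks

We use the chain rule, convexity and data processing for KL, as well as Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

**Remark 1.** If $R$ is a product law, then $\mathrm{KL}(P\|R)=\sum_j\mathbb E\,\mathrm{KL}(P_{j|<j}\|R_j)$. Conditioning on fewer coordinates can only lower each term. Hence $\sum_j\mathrm{KL}(P_j\|R_j)\le\mathrm{KL}(P\|R)$. Likewise, if $V$ contains each coordinate independently with probability $q$, then
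$$\mathbb E_V\mathrm{KL}(P_V\|R_V)\le q\,\mathrm{KL}(P\|R).$$
This is a form of Shearer's inequality [1].

**Remark 2.** Put $X_Y=\ln(P_Y/R_Y)(Y)$. We have $\mathbb E_Pe^{-X_Y}\le1$. If $Y$ is a function of $Y'$, we also have $\mathbb E_Pe^{X_Y-X_{Y'}}\le1$. Since $x_+\le e^x$, it follows that
$$\mathbb E_P(X_Y)_+\le\mathrm{KL}(P_Y\|R_Y)+1,\qquad\mathcal L(Y)\le\mathcal L(Y')+1 .$$

**Remark 3.** Under a product $\nu$ of symmetric laws, let $Q=\sum_SQ_S$ be the orthogonal decomposition of [5, 8], so that $\mathbb E_\nu[Q\mid\omega_J]=\sum_{S\subseteq J}Q_S$. Then $Q_\emptyset=1$, $Q_{\{j\}}=\theta_j(\nu)d_j$ and $\sum_{S\ne\emptyset}\mathbb E_\nu Q_S^2\le1$.

## B Proofs of the Lemmas

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* The $A^j$ are martingale differences, which gives both identities. The first inequality follows from Jensen's inequality and $\mathbb E_\nu[A^j\mid\omega_j]=\mathbb E_\nu[F\mid\omega_j]-1$.

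For $x>0$ we have $x-1-\ln x\ge(x-1)^2/(2\max\{1,x\})$. With $x=F^j/F^{j-1}$, this gives
$$\frac{(A^j)^2}{8F^{j-1}}\le\frac{A^j}{F^{j-1}}-\ln F^j+\ln F^{j-1}.$$
The first term on the right has mean zero. The remaining terms sum to $-\ln F\le\ln(1/\gamma)$. ∎

*Lemma 2.* Split $\sum_td_{t,j}$ into its drift and a martingale. If frequency $j$ leaves the interval, one of the two exceeds $K/8$ in absolute value at some time. By (1) and Cauchy–Schwarz,
$$\sum_j\Big(\sum_{t<T}v(p_{t,j})|\theta_j(p_t)|\Big)^2\le T^2 .$$
So the drift does this for at most $64T^2/K^2$ agents. Let $N$ count the agents whose martingale does. Kolmogorov's inequality gives $\mathbb EN\le64nT/K^2$.

If $T\le K\sqrt n/16$ and $N\le n/4$, at least $n/2$ frequencies stay in the interval. At any state with that many frequencies in the interval, a sample equals the target with probability at most $(3/4)^{n/2}$. Markov's inequality for $N$ finishes the proof. ∎

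### B.2 Proof of Lemma 3

Arrange the actions in an array with rows $t$ and columns $j$. Let $s_{t,j}$ be the conditional density of $\omega_{t,j}$ given $\omega_{t,<j}$. In the notation of Lemma 1, applied to row $t$, it equals $1+A^j/F^{j-1}$. Hence $s_{t,j}\ge n^{-4}/4$, and
$$\mathbb E\|s_t-1\|^2=\sum_j\mathbb E_\mu\big[(A^j)^2/F^{j-1}\big]\le32\ln n .$$
The tuples $s_t$ are independent, and $\mathbb Es_t$ is the tuple of marginal densities of row $t$. For a set $W$ of $k$ rows, the average $s_W=\frac1k\sum_{t\in W}s_t$ therefore satisfies
$$\mathbb E\|s_W-\bar s\|^2\le C(\ln n)/k.\tag{3}$$

Apply the chain rule over agents, and condition the $j$-th term on the whole of columns $1,\dots,j-1$. This can only increase it. The entries of column $j$ are then independent, with densities $s_{t,j}$.

Shuffle this column uniformly, which preserves its counts (see [6] for a study of such mixtures). Reveal the shuffled entries one at a time, together with their original positions. If $W$ is the set of unused positions, the next entry has density $s_{W,j}$. Put $\Gamma(s)=\sum_j\mathrm{KL}(s_j\mu_j\|r_j\mu_j)$. By the chain rule and convexity, the divergence in the lemma is at most
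$$\sum_{k=1}^B\mathbb E\,\Gamma(s_{W_k}),$$
where $W_k$ is a uniform $k$-subset independent of the array.

Write $s=s_W$, $\Delta=\|s-\bar s\|$ and $\Psi=\Gamma(\bar s)$. Convexity gives $\Gamma(s)\le\Psi+\Delta\|\ln(s/r)\|$. For $x\ge n^{-5}$ we have $|\ln x|\le C|x-1|\ln n$. Also $\|r-\bar s\|^2\le4\Psi$, because $(x\ln x)''\ge\frac12$ on $(0,2]$. Thus
$$\Gamma(s)\le\Psi+C\Delta(1+\Delta+\sqrt\Psi)\ln n\le2\Psi+C(\Delta+\Delta^2)\ln^2n .$$
By (3), the expectation is at most $2\Psi+Ck^{-1/2}\ln^3n$. Summing over $k$ proves the lemma. ∎

### B.3 Proof of Lemma 4

For $j\notin V$ we may set $\phi_j=\theta_j(p)$. By Remark 2, it then suffices to treat the set of all agents. Write $\theta_j=\theta_j(p)$ and $\Psi=\sum_jv(p_j)\mathrm{kl}(\theta_j\|\phi_j)$.

**Step 1: freezing the extreme agents.** Say that an extreme agent *fires* in an iteration if one of its two bits takes the less likely value. Let $\mathcal G$ be the event that no extreme agent fires twice and that at most $K/B$ of them fire.

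A frequency changes only when its agent fires. So agent $j$ fires with probability at most $2Bp_j^*$, and then fires again with conditional probability at most $4B\eta$. A union bound and Markov's inequality give
$$P(\mathcal G^c)\le10B^2\eta D(p).$$
The event $\mathcal G$ is determined by the counts. On $\mathcal G$, the counts determine the reports, since no non-extreme frequency is clipped during the block.

Let $\Pi'$ be the neutral law modified so that each extreme agent always draws from $\mu_{p_j}$. Define $P',R',\mathcal L'$ from $\Pi'$ as $P,R,\mathcal L$ were defined from $\Pi$. On $\mathcal G$, the probabilities under $\Pi$ and $\Pi'$ differ in at most $2B\cdot K/B$ bit factors, each by a ratio in $[e^{-2/K},e^{2/K}]$. Hence
$$\mathcal L(Y)\le10B^3\eta D(p)+8+e^4\mathcal L'(\text{counts}).\tag{4}$$

**Step 2: making the rows independent.** For a non-extreme agent, let $\Pi_j^\circ=\mu_{p_j}^{\otimes B}$. Its frequency moves by at most $B/K=B^{-9}\eta$. So $|\Pi_j^\circ/\Pi_j-1|\le\rho:=3B^{-8}$ on every column.

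Given the array, *flag* each non-extreme agent independently with probability
$$1-(1-\rho)\,\Pi_j^\circ/\Pi_j\in[0,2\rho].$$
Let $J$ be the flagged set, and let $\mathcal J$ consist of $J$ and its columns. Under $\Pi'$, an unflagged column has law $\Pi_j^\circ$. Given $\mathcal J$, the unflagged part of the array therefore has the following laws.

- Under $R'$, its entries are independent with densities $1+\phi_jd_j$.
- Under $P'$, its rows are independent with densities $Q(\omega_{t,J},\cdot)/q_t$, where $q_t=\mathbb E_{\mu_p}[Q\mid\omega_J=\omega_{t,J}]$.

We can generate $\mathcal J$ by revealing each column with probability $2\rho$ and then discarding some. Remark 1 gives
$$\mathrm{KL}(P'_{\mathcal J}\|\Pi'_{\mathcal J})\le2\rho B,\qquad\mathrm{KL}(P'_{\mathcal J}\|R'_{\mathcal J})\le2\rho\,\mathrm{KL}(P'\|R').\tag{5}$$

To bound the last divergence, consider an iteration with current sampling frequencies $p'$. The conditional mean of $-\ln(1+\phi_jd_j)$ is at most $Cv(p_j')(\phi_j^2+|\theta_j(p')\phi_j|)\ln n$. We have $v(p_j')\le2v(p_j)$ and $\sum_jv(p_j)\phi_j^2\le2+8\Psi$. Together with (1), this gives $\mathrm{KL}(P'\|R')\le CB(1+\Psi)\ln n$. Hence
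$$\mathrm{KL}(P'_{\mathcal J}\|R'_{\mathcal J})\le1+\Psi.\tag{6}$$

**Step 3: the flagged agents hardly affect the marginals.** Define
$$U_t=(q_t-1)^2+\sum_{j\notin J}\mathbb E_{\omega_j\sim\mu_{p_j}}\Big(\mathbb E_{\mu_p}[Q\mid\omega_J=\omega_{t,J},\,\omega_j]-q_t-\theta_jd_j\Big)^2 .$$
First consider the ideal law in which $J$ contains each non-extreme agent independently with probability $\rho$, and $\omega_{t,J}$ is drawn from $\mu_p$. By Remark 3,
$$\mathbb EU_t\le\rho+\sum_{|S|\ge2}|S|\rho^{|S|-1}\mathbb EQ_S^2\le3\rho .$$

We compare this with $\Pi'$. There, a non-extreme frequency is a martingale with variance at most $4Bp_j(1-p_j)/K^2$. The law $\bar\mu$ of its action in row $t$ differs from $\mu_{p_j}$ by plus or minus this variance on each action. Thus $\chi^2(\bar\mu\|\mu_{p_j})\le16B^2/K^4$.

This agent is flagged with action $a$ in row $t$ with probability $\bar\mu(a)-(1-\rho)\mu_{p_j}(a)$, whereas the ideal probability is $\rho\mu_{p_j}(a)$. Under both laws it is unflagged with probability $1-\rho$. So the law of $(J,\omega_{t,J})$ under $\Pi'$ has divergence at most $16nB^2/(\rho K^4)\le n^{-0.9}$ from the ideal law. By (5), Pinsker's inequality and Markov's inequality,
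$$P'\Big(\max_tU_t>1/B\Big)\le\sqrt{\rho B}+B\big(n^{-0.45}+3\rho B\big)\le1/B.\tag{7}$$

If $\max_tU_t\le1/B$, the row densities lie in $[n^{-4},4]$. By (1), their marginal densities are within $CB^{-1/2}$ of $\bar s_j=1+\theta_jd_j$. Lemma 3 then applies with $r_j=1+\phi_jd_j$.

Finally, the counts are a function of $\mathcal J$ and the unflagged counts. Split the log-likelihood ratio of this pair into its marginal and conditional parts. Use (6) for the first part. For the second, use Lemma 3 when $\max_tU_t\le1/B$, and use (7) with the truncation at $B$ otherwise. Remark 2 gives
$$\mathcal L'(\text{counts})\le CB\Psi+C\sqrt B\ln^3n .$$
With (4), this proves the lemma. ∎

### B.4 Proof of Lemma 5

Fix a grid point $b\in(1/n,\eta)$. Let $N_{b,t}$ count the frequencies equal to $b$ at time $t$, and consider $\sum_j(b-p_{t,j})_+\in[0,n\eta]$. Before clipping, its $j$-th term changes by
$$-\frac{c_jd_j}K+\frac{|d_j|}{2K}\mathbf 1[p_{t,j}=b],$$
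where $c_j$ is $1$, $\frac12$ or $0$ according as $p_{t,j}$ is below, at or above $b$.

By (1), the first terms have total mean at least $-\sqrt{2n\eta}/K$. Clipping removes at most $2/K$ in expectation. Summing over time and using $v(b)\ge b$, we obtain
$$\frac1T\sum_{t<T}b\,\mathbb EN_{b,t}\le\frac{2nK\eta}T+2\sqrt{2n\eta}+4\le Cn^{0.28}.$$
There are at most $B^{10}$ such grid points. The upper end of the grid is symmetric, and the two borders contribute at most $1$ to $D$. Hence $\frac1T\sum_{t<T}\mathbb ED(p_t)\le Cn^{0.33}$.

An extreme frequency stays fixed throughout a block with probability at least $1-2B\eta\ge\frac12$. So $\mathbb ED(p_{kB})\le2\,\mathbb ED(p_t)$ for $kB\le t<(k+1)B$, and the claim follows. ∎

### B.5 Proof of Lemma 6

Before $\tau$ there is no clipping, and $v(z_t)\ge z_t/2\ge1/(2K)$. So $\alpha/\sqrt{v(z_t)}\le\frac12$ and the density is valid. Its $\chi^2$-divergence from $\mu_{z_t}$ is $\alpha^2$.

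The mean increment of $z_t$ is $-\alpha\sqrt{v(z_t)}/K$. By concavity, the mean increment of $z_t^{1/4}$ is at most $-\alpha z_t^{-1/4}/(4\sqrt2K)$. Therefore
$$\mathbb E\sum_{t<\tau}z_t^{-1/4}\le2^{-1/4}\cdot4\sqrt2K/\alpha\le T/12 .$$
The stopped decoy is a nonnegative supermartingale, which gives the bound $2/3$. Kolmogorov's inequality for its martingale part gives $16T/K^2$. ∎

### B.6 Proof of Lemma 7

An unmasked agent of $\mathcal C$ has $\nu_j(a)\ge1/20$ for all $a$. Every unmasked agent has $\nu_j(a_\pm)\ge v(p_j)/10$.

Since $\theta_j(\nu)$ is independent of whether $j$ is masked, the second expectation in the lemma equals
$$\frac\delta{1-\delta}\,\mathbb E\sum_{j\in\mathcal C\text{ unmasked}}\theta_j(\nu)^2 .$$
By (1), this is at most $C\delta$.

Let $\Psi$ be the first sum in the lemma. Let $g(\lambda)$ be its expectation when $\delta$ is replaced by $\lambda\in[0,\delta]$, so that $g(0)=0$. For unmasked $j$, put $u_j^\pm=1\pm\theta_j(\nu)$. This is a positive linear function of each $\nu_i$ with $i\ne j$. For unmasked $i\in\mathcal C$, let $1+x_{ij}^\pm$ be the factor by which $u_j^\pm$ changes when $\nu_i$ is replaced by a fresh copy of $\zeta$.

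The unmasked law $\nu_i=(\mu_{p_i}-\lambda\bar\zeta)/(1-\lambda)$ has derivative $(\nu_i-\bar\zeta)/(1-\lambda)$. Differentiate $g$ one agent at a time. Masking $i$ also deletes its own nonnegative term from $\Psi$, and we discard this gain. We obtain
$$g'(\lambda)\le\frac1{1-\lambda}\,\mathbb E\sum_{j,\pm}v(p_j)\frac{1\pm\theta_j(p)}2\sum_i\big(x_{ij}^\pm-\ln(1+x_{ij}^\pm)\big),$$
where $j$ and $i\in\mathcal C\setminus\{j\}$ range over unmasked agents. Since $\zeta\ge(\min\zeta)\nu_i$, we have $1+x_{ij}^\pm\ge\min\zeta$. Each bracket is therefore at most $4(x_{ij}^\pm)^2\ln(e/\min\zeta)$. We bound the squares uniformly in the fresh copy of $\zeta$, in two cases.

*Terms with $u_j^\pm\ge\frac12$.* Use Remark 3 under $\nu$. Since $\zeta$ is symmetric, $\mathbb E_\zeta Q_{\{i\}}=0$, and so $u_j^\pm x_{ij}^\pm=\mathbb E_\zeta Q_{\{i,j\}}(\cdot,a_\pm)$. The lower bounds on $\nu_i$ and $\nu_j$ give
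$$v(p_j)(x_{ij}^\pm)^2\le C\,\mathbb E_\nu Q_{\{i,j\}}^2 .$$
These terms sum to at most $C$.

*Terms with $u_j^\pm<\frac12$.* We use the entropy argument of [9]. The law with density $Q(\cdot,a_\pm)/u_j^\pm$ has divergence at most $\ln(2/u_j^\pm)$ from $\nu_{-j}$. The number $|x_{ij}^\pm|$ is at most $20$ times the total variation distance between its $i$-th marginal and $\nu_i$. Remark 1 and Pinsker's inequality give
$$\sum_i(x_{ij}^\pm)^2\le200\ln(2/u_j^\pm).$$
Moreover,
$$\frac{1\pm\theta_j(p)}2\ln\frac2{u_j^\pm}\le\mathrm{kl}(\theta_j(p)\|\theta_j(\nu))+\ln2 .$$
These agents have $|\theta_j(\nu)|>\frac12$, so by (1) their weights $v(p_j)$ sum to at most $20$. The weighted squares thus contribute at most $C(1+\Psi)$.

Together, the two cases give $g'\le C\Lambda(1+g)$. Hence $g(\delta)\le e^{C\Lambda\delta}-1$, which is $O(\Lambda\delta)$ because $\Lambda\delta\le1$. ∎

## C Proofs of the Theorems

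### C.1 Proof of Theorem 1

**Small $K$.** Suppose $K<n^{0.49}$, and take $T=\lceil200K^2\rceil=o(n)$. By Lemma 6, a decoy visits $1/n$ by time $T$ with probability at least $1/4$. Its divergence from a neutral agent is at most $\alpha^2T\le18$. By data processing, a neutral agent visits $1/n$ by time $T$ with probability at least an absolute constant $c_0>0$.

In the neutral process, fewer than $c_0n/2$ agents do so with probability at most $e^{-c_0n/8}$. Every neutral sample is uniformly distributed, so the target appears with probability at most $2T2^{-n}$. The true run has density at most $2^T$ with respect to the neutral one. Both events therefore have probability $o(1)$.

**The critical regime.** Use the parameters (2). They satisfy
$$T\le\epsilon^3n\ln n,\qquad K^2/T\le2\epsilon\ln n,\qquad T/K^2\le1/(\epsilon\ln n),\qquad T^2/K^2\le\epsilon^2n.\tag{8}$$
By Lemma 2, the target is sampled in the first $T$ iterations with probability $o(1)$.

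Let $\mathcal E$ be the event that fewer than $n^{1-2\beta}$ frequencies visit $1/n$ by time $T$. Suppose, for a contradiction, that $\Pr(\mathcal E)\ge(\ln n)^{-1/2}$.

Draw the true run conditioned on $\mathcal E$. Independently, mark each agent with probability $\delta=n^{-\beta}$, and give each agent its own decoy. Write $\xi$ for the vector of marks and $\tilde{\mathbb E}$ for expectations in this experiment. For a nonnegative function of the true run, $\tilde{\mathbb E}$ is at most $\sqrt{\ln n}$ times the unconditioned expectation.

**Step 1: the transcript.** Block $k$ starts at time $kB$. In this block, an agent is:

- *central* if its true frequency lay in $[\frac14,\frac34]$ at all the times $0,B,\dots,kB$;
- *masked* if it is central and marked;
- *silent* if it is masked and its decoy has stopped by time $kB$.

An observer receives the true reports of the unmasked agents and the decoy reports of the masked agents that are not silent. The two kinds of report are not labelled. We call the frequency from which a report starts the *displayed* frequency.

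After each block, the observer receives a *notice* about agent $j$ in each of the following cases.

1. The agent was masked in this block and is not masked in the next.
2. The agent is unmarked and ends a block at $1/n$ for the first time.
3. The agent is masked, and its decoy stopped in this block but does not end the block at $1/n$.

A notice gives $j$, its mark, its true frequency, and its status in the next block.

If a report ends at $1/n$ and its agent has received no notice up to and including this point, that agent is marked and becomes silent. Every other change of masked or silent status comes with a notice. So the observer always knows which agents are silent, and knows the displayed frequencies of the others.

**Step 2: the transcript reveals most marked agents.** If $j$ is marked and its decoy stops by time $T$, the transcript determines that $j$ is marked. By Lemma 6, this has probability at least $11\delta/12$. On this event, the posterior law of $\xi_j$ has divergence $\ln(1/\delta)$ from its prior. The marks are independent, so
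$$I(\xi;\text{transcript})\ge\sum_jI(\xi_j;\text{transcript})\ge\tfrac{11}{12}\,\beta\,\delta n\ln n.\tag{9}$$
We now bound the same information from above by the chain rule.

**Step 3: information in the notices.** By Lemma 2 and (8), the expected number of notices of the first kind is at most $(64\epsilon^2+o(1))\delta n$. On $\mathcal E$, there are fewer than $n^{1-2\beta}=o(\delta n)$ of the second kind. By Lemma 6, the expected number of the third kind is at most $\delta n(16T/K^2+2B/n)=o(\delta n)$.

Each notice can be encoded in $C\ln n$ bits, as can the end of each of the $M$ lists. Since $M=o(\delta n)$, the notices contribute at most
$$(C\epsilon^2+o(1))\,\delta n\ln n.\tag{10}$$

**Step 4: estimating the coefficients.** Fix a block $k$ and put $\delta'=\delta/(1-\delta)$. For a decoy, let $\zeta^0=\mu_{1/2}$ if $\tau\le kB$, and let $\zeta^0=\mu_{z_{kB}}$ otherwise. Let $\chi$ indicate that $\tau>kB$ and $z_0,z_B,\dots,z_{kB}\in[\frac14,\frac34]$. Define
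$$\bar\zeta=\frac{\mathbb E[(1+\delta'\chi)\zeta^0]}{\mathbb E[1+\delta'\chi]},\qquad\zeta=\zeta^0+\delta'\chi(\zeta^0-\bar\zeta).$$
Then $\zeta$ is a symmetric probability law with mean $\bar\zeta$.

The observer sets $\nu_j=\mu_{1/2}$ for silent agents. For any other agent, with displayed frequency $q$, it sets
$$\nu_j=\frac{\mu_q-\delta\bar\zeta}{1-\delta}$$
if the agent has had no notice and all its displayed frequencies so far lie in $[\frac14,\frac34]$. Otherwise it sets $\nu_j=\mu_q$. Finally, it sets $\phi_j=\theta_j(\nu)$.

Given the true run, $\nu$ has exactly the law in Lemma 7, with $\mathcal C$ the set of central agents. The corresponding parameter satisfies
$$\Lambda_k\le C+2\,\mathbb E[\ln(1/z_{kB});\,kB<\tau]\le C\ln n .$$
If $k\ge1$, $kB<\tau$ and $(k-1)B<t\le kB$, then $\ln(1/z_{kB})\le Cz_t^{-1/4}$. Indeed, either $z_t\le2z_{kB}$, or $z_t\le2B/K$ and then $z_t^{-1/4}\ge\ln n$. Lemma 6 therefore gives
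$$B\sum_{k<M}\Lambda_k\le CT.\tag{11}$$

**Step 5: information in the reports.** For each agent that is not silent, let $\Pi_j$ and $R_j$ be the laws of its report from Section 3.2, started at its displayed frequency. Put $R_j^+=(1-\frac1n)R_j+\frac1n\Pi_j$. The observer's forecast for the block is
$$\frac12\bigotimes_j\Pi_j+\frac12\bigotimes_jR_j^+ .$$

Condition on the marks and on all trajectories up to time $kB$. Let $V$ be the set of unmasked agents. Let $\tilde P$ and $P$ be the laws of the true block with and without conditioning on $\mathcal E$. Let $Z=\bigotimes_jZ_j$ be the law of the decoy reports. The forecast depends only on the earlier transcript. So the conditional information in this block's reports is at most the expected divergence of $\tilde P_{Y_V}\otimes Z$ from the forecast.

Put $\kappa_k=\mathrm{KL}(\tilde P\|P)$. The chain rule gives $\sum_k\tilde{\mathbb E}\kappa_k=\ln(1/\Pr(\mathcal E))\le\ln n$.

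Put $X=\ln(P_{Y_V}/R_{Y_V})$. The log-likelihood ratio of $P_{Y_V}\otimes Z$ to the forecast is at most each of
$$1+B+\sum_j\ln\frac{Z_j}{\Pi_j},\qquad3+X+\sum_j\ln\frac{Z_j}{R_j^+}.$$
Use the first bound when $X>B$ and the second otherwise. This choice is independent of the decoy reports.

For $0\le f\le1$, the variational formula for KL gives $\mathbb E_{\tilde P}f\le\kappa_k+\ln\mathbb E_Pe^f\le\kappa_k+2\,\mathbb E_Pf$. Apply this to $f=\min\{B,X_+\}/B$. The divergence from the forecast is then at most
$$3+2B\kappa_k+2\mathcal L(Y_V)+\sum_j\big(\mathrm{KL}(Z_j\|\Pi_j)+\mathrm{KL}(Z_j\|R_j^+)\big).\tag{12}$$

By Lemma 6, $\mathrm{KL}(Z_j\|\Pi_j)\le B\alpha^2$. If $|\phi_j|\le\frac12$, a $\chi^2$ bound on each step gives $\mathrm{KL}(Z_j\|R_j^+)\le CB(\alpha^2+\phi_j^2)+2/n$. If $|\phi_j|>\frac12$, then $\mathrm{KL}(Z_j\|R_j^+)\le B\alpha^2+\ln n$, which obeys the same bound because $\ln n\le B$. By Lemma 7, the last sum in (12) has expectation at most $2+CB\delta(n\alpha^2+1)$.

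Now sum (12) over the blocks, using Lemmas 4, 5 and 7 together with (11). The reports contribute at most
$$C\Big(\delta T+\delta n\alpha^2T+M\sqrt B\ln^3n+B\ln n\Big).$$
The last two terms are $o(\delta T)$, because $\beta\le1/500<1/400$. Also $\alpha^2T=3600K^2/T$. By (8), the whole expression is at most $C\epsilon\,\delta n\ln n$.

Adding (10) and comparing with (9) gives $\frac{11}{12}\beta\le C\epsilon+o(1)$. This is false when $\epsilon$ is a sufficiently small multiple of $\beta$. Hence $\Pr(\mathcal E)<(\ln n)^{-1/2}$. ∎

### C.2 Proof of Theorem 2

*(b)* Take $\epsilon$ and $T$ from Theorem 1. Put $c_\beta=\epsilon^2$ and $m=\lceil n^{1-2\beta}\rceil$.

Prepare $m$ independent sequences of $\mathrm{Ber}(1/n)$ bits, and let $W_r$ be the position of the first $1$ in the $r$-th sequence. Let the $r$-th agent to reach $1/n$, with ties broken by index, draw its bits from that sequence until a $1$ appears. Its frequency stays at $1/n$ until then, so this construction does not change the law of the run. While the agent draws zeros, no sample equals the target.

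On the event in Theorem 1, we therefore have $\mathcal T\ge\max_rW_r$. Finally,
$$\Pr\Big(\max_rW_r\le(1-3\beta)n\ln n\Big)\le\exp\Big(-m\big(1-\tfrac1n\big)^{(1-3\beta)n\ln n}\Big)\le\exp(-n^\beta/2).$$

*(a)* Fix $\beta=1/500$. For $K\le c_\beta\sqrt n\ln n$, the claim follows from (b).

For larger $K\le e^{n/10}$, apply Lemma 2 with $T=\lfloor K\sqrt n/16\rfloor$. Both $T/K^2$ and $T(3/4)^{n/2}$ are $o(1)$, so $\mathcal T>2T$ with probability $1-o(1)$. In this range $K\sqrt n\ge c_\beta n\ln n$, which proves the claim. ∎
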